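# Breaking the Independence Barrier: Efficient Component Analysis for Dependent, Super Heavy-Tailed Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover an invertible matrix $A$ from samples of $X=AS\in\mathbb R^d$ when only the *signs* of the sources $S_i$ are independent. The magnitudes may depend on one another arbitrarily and need not have any moments. We show that the only obstruction to identifying $A$ up to finitely many choices is a rotational symmetry in a pair of sources. When bounded statistics of order $k$ rule this symmetry out, an algorithm with running time $d^{O(k^2)}$ lists the components of every valid decomposition. For large $d$ the list has at most $d^2$ entries, which is optimal. The mean of medians estimator then turns a coarse solution into one whose error scales with a quantile of each source, and into an exact solution when the sources are sparse. We obtain polynomial-time algorithms for heavy-tailed volatility models, for complete dictionary learning with arbitrarily dependent supports, and for finding the axes of unconditional convex bodies.

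## 1 Introduction

In component analysis we observe samples of $X=AS$ and wish to recover the mixing matrix $A$ and the sources $S$. Independent component analysis (ICA) assumes that the sources are independent. The model is then identifiable when at most one source is Gaussian (Comon, 1994), and it can be learned in polynomial time under moment conditions (Frieze et al., 1996; Goyal et al., 2014).

Both assumptions fail in common applications. Asset returns share their volatility, neighbouring image features are active together, and the atoms of a sparse code occur in groups. Hyvärinen and Hurri (2004) and Kawanabe and Müller (2005) therefore studied the *double-blind* problem, in which the magnitudes of the sources are dependent in an unknown way. To our knowledge, no polynomial-time algorithm is known for this problem in general, even for bounded sources. The same data are often heavy-tailed, and Anderson et al. (2015) asked whether ICA itself is tractable when no moments exist. This leads to the following question.

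> *Does sign symmetry, without independence and without moments, suffice to separate sources in polynomial time?*

We show that it does, under a quantitative form of a necessary condition. Our starting point is the idea of Zhong et al. (2021), developed for bandits: the median of a block of symmetric variables is centered and bounded with high probability, whatever the tails, so such medians can be averaged. In component analysis, the ratio of two nearly separated outputs is an unknown leakage coefficient plus symmetric noise. The symmetry comes from flipping one sign and needs no independence. Our contributions are as follows.

- We turn the mean of medians into a black-box refinement for any coarse separator. Its error is proportional to a quantile of the source, and its sample size does not depend on the tails (Theorem 1).
- We compute a coarse separator by searching for the reflections that preserve the data. Two such reflections generate a rotation, which forces their angle into a finite set. We give a low-degree certificate of this fact, so a semidefinite program finds the reflections (Theorem 2).
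- We verify the hypotheses for Gaussian scale mixtures, sparse codes, independent sources and log-concave laws (Section 5).

### 1.1 Related Works

For independent sources, Anderson et al. (2015) need a moment of order greater than one unless $A$ is orthogonal. We borrow their symmetrization and Gaussian damping. Auddy and Yuan (2023) obtain optimal rates with more than eight moments.

For dependent sources, two-scatter methods (Tyler et al., 2009) need distinct generalized kurtoses. Mesters and Zwiernik (2024) identify sign-symmetric models under a similar genericity condition. These conditions fail whenever a transitive group of permutations preserves the law, as for stationary volatility on a ring. Ribot et al. (2025) prove generic identifiability under pairwise mean independence and estimate by nonconvex optimization.

Spielman et al. (2012) and Sun et al. (2017) recover complete dictionaries with independent Bernoulli supports. Barak et al. (2015) and Ma et al. (2016) allow dependent sparse coefficients under moment conditions. Our rounding uses their device of waiting for a Gaussian vector with one large coordinate.

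Our preprocessing is the scatter estimator of Maronna (1976) and Kent and Tyler (1991), analyzed by geodesic convexity as in Franks and Moitra (2020). Iterated medians of ratios were used for Gaussian-design regression by d'Orsi et al. (2021).

## 2 Preliminaries

### 2.1 Notation

Throughout, $d,k\ge2$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the Frobenius norm of a tensor. Let $R_v=I-2vv^\top$ for a unit vector $v$, and let $u(y)=y/\sqrt{1+|y|^2}$. The constants $C,c$ are absolute, and $C_k,c_k$ depend only on $k$.

We use the VC inequality: with probability $1-\delta$, frequencies in $N$ samples are within $C\sqrt{(V+\log(2/\delta))/N}$ of their probabilities, uniformly over a class of VC dimension $V$. As is customary, we count real arithmetic operations and treat eigendecompositions and semidefinite programs as solvable in polynomial time.

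### 2.2 Sign-Symmetric Component Analysis

We observe i.i.d. copies of $X=AS$, where $A$ is invertible and $S$ is *sign-symmetric*: every $(\pm S_1,\dots,\pm S_d)$ has the law of $S$. ICA takes this form after subtracting pairs of samples.

The scale of each source is arbitrary, so we fix it by a moment-free analogue of unit variance. For a parameter $\tau>0$ with $d\tau<\min_i\Pr(S_i\ne0)$, we assume that $S$ is *balanced*:
$$\mathbb E\,u_i(S)^2=\tau\quad\text{for all }i .$$
Such a scaling exists. The convex function $x\mapsto\mathbb E\log\frac{1+\sum_ie^{x_i}S_i^2}{1+|S|^2}-\tau\sum_ix_i$ has positive slope at infinity along every ray, and its minimizer satisfies these equations.

A unit vector $v$ is a *mirror* if $R_vS$ has the law of $S$. Every orthonormal basis of mirrors gives a sign-symmetric decomposition of $X$. Conversely, every decomposition arises in this way up to scaling, because every linear map preserving the law of $S$ is orthogonal (Lemma 2 with $\nu'=0$).

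### 2.3 Regular Sources

The damped moments $T_r=\mathbb E[S^{\otimes r}e^{-|S|^2}]$ exist for every law. Let $T=(T_0,\dots,T_k)$. An orthogonal matrix $O$ acts on $T_r$ by $O^{\otimes r}$, and we define its *defect* by
$$\operatorname{def}(O)=\|OT-T\|,\qquad \operatorname{def}(v)=\operatorname{def}(R_v).$$
The defect is subadditive under products, and $\operatorname{def}(v)$ is $C_k$-Lipschitz.

**Definition 1 (Regularity).** A balanced $S$ is *$(k,\gamma)$-regular* if

- (R1) $\mathbb E[S_i^2/(1+|S|^2)^2]\ge\gamma$ for all $i$;
- (R2) for all $i\ne j$, some rotation of the $(i,j)$-plane has defect at least $\gamma$.

It has *margin* $\gamma$ if every unit $v$ with $\operatorname{def}(v)<\gamma$ is within $1/k$ of a mirror.

**Remark 1.** Condition (R1) always holds for some $\gamma>0$. If the law of $S$ is invariant under the rotations of a coordinate plane, there is a continuum of decompositions. Otherwise (R2) holds for some $k$ and $\gamma$, since damped moments determine the law. So (R2) plays the role of the nonzero cumulant in ICA.

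The margin is also positive for large $k$. Indeed, the closed groups $\{\operatorname{def}=0\}$ decrease with $k$, so they eventually equal the symmetry group of $S$, and compactness applies.

## 3 Robust Estimator for Leakage Between Sources

Suppose we have a coarse separator $W_0$, so that $Y=W_0X=(I+F)S$ with $\|F\|\le\eta$. For a vector $w$ with $w_i=1$, write
$$\langle w,Y\rangle=aS_i+\langle b,S\rangle,\qquad b_i=0.$$
We want to remove the leakage $b$. For $j\neq i$,
$$\frac{\langle w,Y\rangle}{Y_j}=\frac{S_j}{Y_j}\,(b_j+\zeta),\qquad \zeta=\frac{aS_i+\sum_{l\ne i,j}b_lS_l}{S_j}.\tag{1}$$
Flipping the sign of $S_j$ negates $\zeta$. Thus (1) observes $b_j$ in symmetric noise, which in general has no mean.

### 3.1 Mean of Medians

**Definition 2 (Noise level).** For $\beta\in(0,1/4]$, a number $r_i\in[0,1]$ is a *$\beta$-noise level* of source $i$ if
$$\Pr\big(|u_i(S)|\le r_i,\ |u_j(S)|\ge2\beta\big)\ge\beta\quad\text{for all }j\ne i.$$

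Since $\Pr(|u_j(S)|\ge2\beta)\ge\tau-4\beta^2$, the value $r_i=1$ is admissible whenever $\beta\le\tau/4$. For independent sources we may then also take $r_i=\min(1,\operatorname{median}|S_i|)$, because $|u_j|$ decreases with $|S_i|$. For sparse sources $r_i$ can be $0$. The algorithm does not need to know $r_i$.

> **Algorithm 1: Mean of Medians Refinement**
>
> **Input:** $W_0$, $\beta$, an odd block size $m$, a number of blocks $B$, a number of rounds $n$.
>
> 1. For each $j$, draw samples of $Y$ and keep each with probability $\pi_j(Y)=(|u_j(Y)|-\beta)_+$, until there are $B$ blocks of size $m$.
> 2. For each $i$, start from $w=e_i$ and repeat $n$ times, reusing the same blocks:
>    - for $j\ne i$, let $\hat b_j$ be the mean, over the blocks for $j$, of the block median of $\langle w,Y\rangle/Y_j$;
>    - set $\hat b_i=0$ and $w\leftarrow w-\hat b$.
> 3. Return the matrix $W$ with rows $w^\top W_0$.

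### 3.2 Theoretical Guarantees of the Estimator

Given $\varepsilon,\delta\in(0,1)$, let $\ell=\log(2d/(\beta\varepsilon\delta))$. Take $m$ to be the least odd integer above $C\beta^{-4}\ell$, and set
$$\eta=\frac{\varepsilon\beta^3}{208\sqrt d\,m},\qquad B=\lceil Cd\ell/\eta^2\rceil.\tag{2}$$

**Lemma 1.** *Let $r_1,\dots,r_d$ be $\beta$-noise levels. With probability $1-\delta/2$, for all $i$ and all $w$ with $w_i=1$ and $|b|\le1$, we have $1/2\le a\le2$ and*
$$|\hat b-b|\le\tfrac{\varepsilon}{8}\,(r_i+|b|).$$

*Proof.* Since $ae_i+b=(I+F)^\top w$, we have $|a-1|\le\eta|w|\le2\eta(|a|+1)$. This gives the bounds on $a$.

Fix $j\ne i$. Let $P$ be the law of $S$ given acceptance, and let $P^\circ$ be the corresponding law when $\pi_j(S)$ replaces $\pi_j(Y)$. The law $P^\circ$ is sign-symmetric. Since $|u_j(Y)-u_j(S)|\le2\eta$ and $\mathbb E\pi_j(S)\ge\beta^2$,
$$d_{\rm TV}(P,P^\circ)\le2\eta/\beta^2\le\beta^2/4.$$
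Accepted samples satisfy $|u_j(S)|\ge\beta/2$. Hence
$$|\zeta-aS_i/S_j|\le2|b|/\beta,\qquad |S_j/Y_j-1|\le4\eta/\beta.\tag{3}$$

*The medians are bounded.* Under $P^\circ$, the ratio $S_i/S_j$ is symmetric and lies in $[-r_i/\beta,r_i/\beta]$ with probability at least $\beta^2$. So under $P$ each of its two tails has probability at most $1/2-\beta^2/4$. As in Zhong et al. (2021), Hoeffding's inequality puts a block median in this interval except with probability $2e^{-m\beta^4/8}$.

Take a union bound over blocks and pairs $(i,j)$. By (3), in every block and for every $w$,
$$|\operatorname{median}\zeta|\le s:=2(r_i+|b|)/\beta .$$
If $s=0$, all block medians of (1) vanish and the claim holds. Assume $s>0$.

*The medians average to nearly zero.* Let $H_w$ be $(\operatorname{median}\zeta)/s$, clipped to $[-1,1]$. It is symmetric under $(P^\circ)^m$, so its mean under $P^m$ is at most $4m\eta/\beta^2$ in absolute value.

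The event $\{\operatorname{median}\zeta>x\}$ is a majority of $m$ inequalities that are linear in $(a,b,x)$. These events have VC dimension $O(d\log(dm))$. Integrating the VC inequality over $x$ shows that the average of $H_w$ over the blocks is within $\eta$ of its mean, for all $w$.

*The factor $S_j/Y_j$ is harmless.* The maps $x\mapsto x\pm(4\eta/\beta)|x|$ are increasing. By (3), this factor therefore changes a block median by at most $(4\eta/\beta)(|b|+s)\le8\eta s/\beta$.

Adding the three errors gives $|\hat b_j-b_j|\le13m\eta s/\beta^2$. The claim follows from (2). ∎

**Theorem 1.** *Suppose $\|F\|\le\eta$, and let $r_1,\dots,r_d$ be $\beta$-noise levels. With probability $1-\delta$, Algorithm 1 uses $(d/\beta)^C\varepsilon^{-2}\ell^4$ samples, and row $i$ of $WA$, scaled so that its $i$-th entry is one, is within*
$$\varepsilon r_i+2^{-n}$$
*of $e_i$, for all $i$ and $n$.*

*Proof.* A sample is accepted with probability at least $\beta^2/2$, so a Chernoff bound gives the sample size. Initially $|b|\le\eta$. By Lemma 1, one round replaces $b$ by a vector of norm at most
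$$|b-\hat b|+\eta|\hat b|\le\tfrac\varepsilon4(r_i+|b|).$$
Thus $|b|\le1$ throughout, and $|b|\le\varepsilon r_i/2+2^{-n}\eta$ after $n$ rounds. Divide by $a\ge1/2$. ∎

### 3.3 Comparison with Other Estimators

The empirical mean of the accepted ratios has an error proportional to their standard deviation, which can exceed $r_i$ by any factor. A single median need not converge when a source has no mass near zero. The mean of medians avoids both problems. When $r_i=0$, it converges to the exact answer from one fixed sample.

## 4 Generic Algorithmic Framework for Sign-Symmetric Sources

### 4.1 A Generic Separation Algorithm

It remains to find $W_0$. A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on the polynomial functions of degree at most $4(k+1)^2$ on the unit sphere, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le2(k+1)^2$. Such functionals obey the Cauchy–Schwarz inequality and are bounded by one on monomials. Optimizing over them is a semidefinite program of size $d^{O(k^2)}$.

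The algorithm has an accuracy parameter $\nu$. We set $\nu'=c_k\gamma\nu/\sqrt d$ and $t=C_kd^{2k+2}\nu/\gamma$.

> **Algorithm 2: Separation by Mirrors**
>
> 1. **Balance.** Start from $W_*=(\hat{\mathbb E}XX^\top)^{-1/2}$. Compute $\Sigma=\hat{\mathbb E}\,u(W_*X)u(W_*X)^\top$ and update $W_*\leftarrow(\Sigma/\tau)^{-1/2}W_*$, until $\|\Sigma-\tau I\|\le\nu'/2$.
> 2. **Damp.** On fresh samples, compute the empirical damped moments $\hat T$ of $W_*X$.
> 3. **Search.** Repeat $C_kd^{Ck^2}\log(2/\delta)$ times. Draw $g\sim N(0,I)$ and maximize $\tilde{\mathbb E}\langle g,v\rangle$ subject to $\tilde{\mathbb E}\|R_v\hat T-\hat T\|^2\le4\nu^2$. If $\tilde{\mathbb E}v\ne0$ and its direction $z$ satisfies $\|R_z\hat T-\hat T\|\le t$, put $z$ in a set $K$.
> 4. **Close.** Start from $\Phi=\emptyset$. While some $v\in K\cup\{R_zv':z\in K,\ v'\in\Phi\}$ is at distance at least $1/k$ from $\Phi$, add $\pm v$ to $\Phi$.
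> 5. **Select.** Greedily choose a maximal subset of $\Phi$ whose inner products are at most $1/(2k)$ in absolute value. Let $W_0$ have the rows $v^\top W_*$ for $v$ in this subset.
> 6. **Refine.** Run Algorithm 1 on $W_0$, within the sample budget of Theorem 1.

### 4.2 Theoretical Guarantees

Throughout this subsection $S$ is $(k,\gamma)$-regular, so $\gamma\le\tau<1/d$. Let $L=\log(2+\max|S|)$, where the maximum is over the samples of Step 1.

**Lemma 2.** *Let $0\le\nu'\le c\gamma/\sqrt d$. If $\|\mathbb E\,u(GS)u(GS)^\top-\tau I\|\le\nu'$, then $G=O(I+E)$ with $O$ orthogonal and $\|E\|\le C\sqrt d\,\nu'/\gamma$.*

*For $\nu'>0$, given $C(d^2+\log(2/\delta))/\nu'^2$ samples, Step 1 finds such a $G=W_*A$ with probability $1-\delta$, in $O((L+\log d)/(\gamma\nu'^2))$ iterations.*

*Proof.* The matrix $G$ is invertible since $\nu'<\tau$. Write $G=Oe^{sH}$ with $s\ge0$ and $H$ symmetric of unit Frobenius norm. For $y=e^{xH}S$, let
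$$\psi(x)=\mathbb E\frac{\langle y,Hy\rangle}{1+|y|^2}-\tau\operatorname{tr}H .$$
Then $\psi(0)=0$ and $\psi(s)\le\sqrt d\,\nu'$. By Cauchy–Schwarz,
$$\psi'(x)\ge2\,\mathbb E\frac{|Hy|^2}{(1+|y|^2)^2}\ge0.$$
For $x\le1$, sign symmetry and (R1) bound the middle term below by $2e^{-6}\gamma$. This proves the first claim.

The superlevel sets of $X\mapsto\langle e,u(WX)\rangle^2$ are quadrics. So the VC inequality puts $\Sigma$ within $\nu'/2$ of its expectation, for all matrices at once. To count iterations, let
$$f(G)=\hat{\mathbb E}\log(1+|GS|^2)-2\tau\log|\det G|.$$
Initially $f\le\log(1+d)+2L$. Along $e^{xH}$, the derivative of $f$ is within $\sqrt d\,\nu'$ of $2\psi(x)$, and so it is positive for $x\ge1$. Hence $f\ge f(I)-1\ge-1$ everywhere.

By concavity of the logarithm, an update lowers $f$ by at least $\tau\sum_j(\mu_j-1-\log\mu_j)$, where $\mu_j$ are the eigenvalues of $\Sigma/\tau$. Before termination this is at least $c\gamma\nu'^2$. ∎

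The map $y\mapsto y^{\otimes r}e^{-|y|^2}$ is bounded by $C_k$, and replacing $y$ by $(I+E)y$ changes it by at most $C_k\|E\|$. So $C_k\nu^{-2}\log(2/\delta)$ samples give $\|\hat T-OT\|\le\nu$ with probability $1-\delta$. Steps 2–5 are equivariant under orthogonal maps, and from now on we take $O=I$.

A skew matrix $\Omega$ acts on tensors by the derivative of the action of $e^{x\Omega}$ at $x=0$. Let $J_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\Theta=\{\pi a/j:0\le a\le j,\ 1\le j\le k\}$ with $a,j$ integers.

**Lemma 3.** *The tensors $J_{ij}T$, $i<j$, are pairwise orthogonal and have norm at least $\gamma/\pi$. The angle $\theta$ between any unit vectors $v,w$ satisfies*
$$\operatorname{dist}(\theta,\Theta)\le3\big(\operatorname{def}(v)+\operatorname{def}(w)\big)/\gamma .$$

*Proof.* A sign matrix $\operatorname{diag}(s)$ fixes $T$ and multiplies $J_{ij}T$ by $s_is_j$. Different pairs give different characters, which proves orthogonality. The norm bound follows from (R2) and $\|e^{xJ_{ij}}T-T\|\le|x|\,\|J_{ij}T\|$. Together they give $\|JT\|\ge\gamma/\pi$ for the unit-speed rotation generator $J$ of *any* plane.

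Now $R_vR_w=e^{2\theta J}$, where $J$ generates the plane of $v$ and $w$. On tensors of order at most $k$, the operator $-J^2$ has eigenvalues $j^2$ for $0\le j\le k$. Let $\Pi_j$ be the corresponding orthogonal projections. Then
$$\|R_vR_wT-T\|^2=\sum_{j=1}^k4\sin^2(j\theta)\,\|\Pi_jT\|^2\ge\Big(\frac4\pi\operatorname{dist}(\theta,\Theta)\Big)^2\|JT\|^2 .$$
The left side is at most $(\operatorname{def}(v)+\operatorname{def}(w))^2$. ∎

Taking $w=e_i$ shows that every coordinate of a mirror is zero or at least $1/k$ in absolute value. The next lemma shows that the semidefinite program also sees this sparsity.

**Lemma 4.** *Every $\tilde{\mathbb E}$ that is feasible in Step 3 satisfies*
$$|\tilde{\mathbb E}v_i|\le2k\,\tilde{\mathbb E}v_i^2+\xi\quad\text{for all }i,\qquad \xi=C_kd^{2k+1}\nu/\gamma .$$

*Proof.* Use the notation of Lemma 3 with $w=e_i$. Put $x=v_i=\cos\theta$, $\rho=R_vR_w$, $D(v)=R_vT-T$, and
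$$\Omega=\sum_{l\ne i}v_lJ_{li}=(\sin\theta)J.$$
Since $R_wT=T$, we have $(\rho-\rho^{-1})T=(I-R_w)D(v)$.

Let $U_{2j-1}(\cos\theta)=\sin(2j\theta)/\sin\theta$ be the Chebyshev polynomials of the second kind. Comparing eigenvalues gives, for $1\le j\le k$, the operator identities
$$\Pi_j(\rho-\rho^{-1})=\frac{2U_{2j-1}(x)}{j}\,\Pi_j\Omega,\qquad (1-x^2)^k\,\Pi_j=\prod_{\substack{0\le l\le k\\ l\ne j}}\frac{\Omega^2+l^2(1-x^2)}{l^2-j^2}.$$
In particular, $(1-x^2)^k\Pi_j$ is a polynomial in $v$.

Let $p$ be the least common multiple of $U_1,U_3,\dots,U_{2k-1}$. It has degree at most $k^2$ and a simple zero at $0$, and we normalize it so that $p'(0)=1$. Its other zeros have absolute value at least $\sin(\pi/2k)\ge1/k$. Summing over $j$ gives
$$p(x)(1-x^2)^k\,\Omega T=\sum_{j=1}^k\frac{j\,p(x)}{2U_{2j-1}(x)}\,(1-x^2)^k\Pi_j\,(I-R_w)D(v).$$

Take the inner product with $\sum_{l\ne i}v_lJ_{li}T/\|J_{li}T\|^2$. By the orthogonality in Lemma 3, we obtain on the unit sphere
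$$q(v_i)=\langle Z(v),D(v)\rangle,\qquad q(x)=p(x)(1-x^2)^{k+1}.$$
The identity extends to $v=\pm e_i$ by continuity. Here $Z$ is a tensor-valued polynomial of degree at most $k^2+2k$, and the norms of its coefficients sum to at most $C_kd^{2k+1}/\gamma$.

Feasibility and $\|\hat T-T\|\le\nu$ give $\tilde{\mathbb E}\|D\|^2\le16\nu^2$. Cauchy–Schwarz, applied to $\langle Z,D\rangle$ and $\langle qZ,D\rangle$, then yields
$$|\tilde{\mathbb E}\,q(v_i)|+\tilde{\mathbb E}\,q(v_i)^2\le C_kd^{2k+1}\nu/\gamma.\tag{4}$$

Finally, $(x-q(x))/x^2$ is a polynomial. At each zero of $q(x)/x$ it equals $1/x$, which is at most $k$ in absolute value. By compactness,
$$\pm\big(x-q(x)\big)\le2kx^2+C_k\,q(x)^2\quad\text{on }[-1,1].$$
By the Markov–Lukács theorem, the difference of the two sides is $\sigma_0+(1-x^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and neither term has larger degree than the difference. Since $1-v_i^2=\sum_{l\ne i}v_l^2$, the inequality is preserved by $\tilde{\mathbb E}$. Combine it with (4). ∎

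**Lemma 5.** *Let $e$ belong to an orthonormal basis of mirrors. In each trial of Step 3, with probability at least $d^{-Ck^2}$, we have $|\tilde{\mathbb E}v-e|\le3d\xi$.*

*Proof.* The bound $\|JT\|\ge\gamma/\pi$ holds for every plane, so Lemmas 3 and 4 hold in every orthonormal basis of mirrors. We may thus take $e=e_1$.

Let $\mu=\sqrt{2\log(4d)}$. With probability at least $d^{-Ck^2}$, we have $g_1\ge8k\mu$ and $|g_l|\le\mu$ for all $l\ne1$. Put $y=1-\tilde{\mathbb E}v_1\ge0$. Since $\tilde{\mathbb E}(1-v_1^2)\le2y$, Lemma 4 gives
$$\sum_{l\ne1}|\tilde{\mathbb E}v_l|\le4ky+d\xi.$$
Evaluation at $e_1$ is feasible and has value $g_1$. Optimality therefore gives $8k\mu y\le g_1y\le\mu(4ky+d\xi)$. So $y\le d\xi/(4k)$, and the claim follows. ∎

The set $K$ may also contain vectors that are only approximate mirrors. The next lemma shows that they cannot mislead the greedy selection. Let $M=C_kd^{4k^2}$, $t_1=4(M+1)t$ and $\omega=12Mt_1/\gamma$.

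**Lemma 6.** *Suppose $\omega\le c_k/M$, and $K$ contains a vector within $6d\xi$ of each $e_i$. Then every element of $\Phi$ has defect at most $t_1$, and every element of $K$ is within $\omega$ of $\Phi$. Moreover, $|\Phi|\le2d\max(d,15,k)$, and Step 5 selects exactly $d$ vectors.*

*Proof.* *Approximate closure.* Let $\mathcal C=\cos\Theta$. By Lemma 3, a unit vector of defect at most $t_1$ has every coordinate within $3t_1/\gamma$ of $\mathcal C$. At most $4k^2$ coordinates round to nonzero values, and vectors with the same rounding are closer than $1/k$. So a $1/k$-separated set of such vectors has at most $M$ elements.

Elements of $K$ have defect at most $2t$, and $R_{R_zv}=R_zR_vR_z$. Hence the $j$-th pair added to $\Phi$ has defect at most $4jt$. It follows that Step 4 stops with $|\Phi|\le M$.

At termination, each $z\in K$ and each $R_zv$ with $v\in\Phi$ is within $1/k$ of $\Phi$. The least positive element of $\Theta$ is $\pi/k$, so Lemma 3 improves this distance to $6t_1/\gamma$. Each $R_v$ with $v\in\Phi$ is a product of at most $2M$ reflections $R_z$. It therefore maps $\Phi$ to within $\omega$ of $\Phi$.

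*Exact closure.* Write $\Phi=\{v_a\}$. By Lemma 3, the entries of its Gram matrix are within $\omega$ of $\mathcal C$. Round them to $\mathcal C$, obtaining a matrix $G$. If $v_c$ is within $\omega$ of $R_{v_a}v_b$, then
$$G_{cl}=G_{bl}-2G_{ab}G_{al}\quad\text{for all }l.$$
Indeed, the difference is $O(\omega)$ and belongs to a finite set that depends only on $k$.

Let $x_a$ be the images of the coordinate vectors in $\mathcal V=\mathbb R^{\Phi}/\ker G$. They are distinct, since $G_{ab}<1$ for $a\ne b$. By the last display, the maps $s_a(y)=y-2G(x_a,y)x_a$ permute them. These maps thus generate a finite group, which preserves some inner product $(\cdot,\cdot)$. Invariance under $s_a$ gives $(x_a,x_b)=G_{ab}(x_a,x_a)$, and so
$$G_{ab}=\frac{(x_a,x_b)}{\sqrt{(x_a,x_a)(x_b,x_b)}}.$$
Hence $G$ is positive semidefinite, and $\{x_a\}$ is a root system in the Euclidean space $(\mathcal V,G)$.

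The operator $\sum_bx_b\otimes x_b$ commutes with each $s_a$. So it has $x_a$ as an eigenvector, with eigenvalue $\sum_bG_{ab}^2\ge1$. All nonzero eigenvalues of $G$ are therefore at least one. But $G$ is within $M\omega<1$ of a matrix of rank at most $d$, so $\dim\mathcal V\le d$. The elements of $\Phi$ near $e_1,\dots,e_d$ give $d$ orthogonal roots. Thus $\dim\mathcal V=d$ and the group contains $-I$.

*Selection and size.* We use three facts about the finite reflection group of a root system (Humphreys, 1990, §§1.12, 1.14, 3.18):

1. The pointwise stabilizer of any set of vectors is generated by reflections.
2. Every reflection in the group comes from a root.
3. An irreducible component of rank $r$ has $rh$ roots, where $h\le\max(2r,30)$ unless the component is dihedral with smallest angle $\pi/h$.

In the dihedral case $h\le k$, which gives the bound on $|\Phi|$. If $x_1,\dots,x_j$ are orthogonal roots and $j<d$, then $-s_1\cdots s_j$ is a nontrivial element fixing all of them. So some root is orthogonal to all of them, and the greedy selection continues until $j=d$. ∎

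**Theorem 2 (Separation).** *Let $S$ be $(k,\gamma)$-regular, let $A$ be any invertible matrix, and let $0<\beta\le\tau/4$. With*
$$N=C_k\,d^{Ck^2}(\gamma\beta)^{-C}\,\varepsilon^{-2}\log^4\frac{2}{\varepsilon\delta}$$
*samples and time $\operatorname{poly}(N,L,n)$, Algorithm 2 achieves the following with probability $1-\delta$.*

*(a) The list $\{v^\top W_*:v\in\Phi\}$ has at most $d\max(d,15,k)$ rows up to sign. For every vector $e$ of every orthonormal basis of mirrors, it contains a row $w$ with $|wA-e^\top|\le\varepsilon$.*

*(b) $W_0A=(I+F)Q$, where $\|F\|\le\varepsilon$, $Q$ is orthogonal, and every row of $Q$ has defect at most $\varepsilon$.*

*(c) If $S$ also has margin $\gamma$, then $Q$ can be chosen so that $QS$ is exactly sign-symmetric. After scaling, row $i$ of $WAQ^\top$ is within $\varepsilon r_i+2^{-n}$ of $e_i$, where $r_i$ is any $\beta$-noise level of $QS$.*

*Proof.* Take $\eta$ from (2), and choose $\nu$ so that $\omega=c_k\gamma\eta/M$. Apply the preceding results with confidence parameter $\delta/4$. Lemma 2 and Theorem 1 give the sample size and running time.

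By Lemma 3, the mirrors are $1/k$-separated, so there are at most $M$ of them. By Lemma 5 and a union bound, every $e$ in (a) is within $6d\xi$ of the direction found in some trial. That direction passes the test in Step 3, because the defect is Lipschitz. Lemma 6 and $W_*A=I+E$ now give (a).

The selected vectors have inner products at most $\omega$ in absolute value. Their matrix is therefore within $d\omega$ of its orthogonal polar factor $Q$, which proves (b).

Under the margin condition, each selected vector is within $1/k$ of a mirror, and hence within $3t_1/\gamma$ of it by Lemma 3. These mirrors have inner products smaller than $1/k$ in absolute value, so by Lemma 3 they are exactly orthogonal. Take them as the rows of $Q$. Then $QS$ is sign-symmetric and balanced, $\|F\|\le\eta$, and Theorem 1 gives (c). ∎

**Remark 2.** The list size is optimal for $d\ge\max(15,k)$. For exchangeable sources, each of the $d^2$ directions $e_i$ and $(e_i\pm e_j)/\sqrt2$ belongs to a valid decomposition.

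**Remark 3.** No bound depends on the condition number of $A$. Given $k$, $\gamma$ and $\beta$, the tails affect only the running time, through the logarithm $L$.

## 5 Instances

We now bound $k$ and $\gamma$ for concrete models. Write $S'$ for the sources in their original scale, and $S_i=\lambda_iS_i'$ for the balanced ones. Following Zhong et al. (2021), we allow any tail exponent $\alpha>0$:
$$\Pr(|S_i'|>y)\le y^{-\alpha}\ \text{ for all }y>0,\qquad \Pr(|S_i'|\ge\sigma)\ge\sigma.\tag{5}$$
Under (5) and the choice of $\tau$ below, $L=O((1+1/\alpha)\log(dN/(\sigma\delta)))$ with probability $1-\delta$.

**Lemma 7.** *Under (5) with $\tau\le\sigma/(8d)$, we have $\lambda_i\ge(\tau/2)^{1/2+1/\alpha}$ and $\Pr(|S|>1)\le\sigma/4$. Condition (R1) holds with $\gamma=\min_i\sigma^3\lambda_i^2/8$. For every balanced $S$, $\mathbb E[1-e^{-|S|^2}]\le2d\tau$.*

*Proof.* We have $\tau\le\lambda_i^2y^2+y^{-\alpha}$ for all $y>0$. Take $y=(2/\tau)^{1/\alpha}$. Both $\mathbf 1\{|S|>1\}$ and $1-e^{-|S|^2}$ are at most $2|u(S)|^2$, whose mean is $2d\tau$. For (R1), restrict to the event $\{|S|\le1,\ |S_i'|\ge\sigma\}$, which has probability at least $\sigma/2$. ∎

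We say that the sources are *recovered* if Theorem 2(c) holds with $Q$ a signed permutation. In the first two models, a different selection rule in Step 5 achieves this without a margin assumption.

**Corollary 1 (Dependent volatility).** *Let $S_i'=V_iZ_i$, where $Z\sim N(0,I)$ is independent of an arbitrary nonnegative random vector $V$. Assume the tail bound in (5), and that*
$$\Pr(|V_j-cV_i|\ge2\sigma)\ge2\sigma\quad\text{for all }i\ne j\text{ and }c\ge0.$$
*Then the sources are recovered from $(d/\sigma)^{O(1+1/\alpha)}\varepsilon^{-2}\log^4(2/(\varepsilon\delta))$ samples, in time polynomial in this number and $n$.*

*If $\Pr(V_i=0,\ V_j\ge2\sigma)\ge2\sigma$ for all $i\ne j$, then the error after $n$ rounds is $2^{-n}$, with the sample size for $\varepsilon=1/2$.*

*Proof.* Taking $c=0$ gives the second part of (5). Set $\tau=\sigma/(8d)$ and $\tilde V_i=\lambda_iV_i$. Given $V$, damping produces independent Gaussians with variances $s_i=\tilde V_i^2/(1+2\tilde V_i^2)$ and total mass $\Lambda=\prod_i(1+2\tilde V_i^2)^{-1/2}$. So for unit $v$,
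$$h(v):=\langle T_4,v^{\otimes4}\rangle=3\,\mathbb E\Big[\Lambda\Big(\sum_iv_i^2s_i\Big)^2\Big]=\sum_iv_i^2h(e_i)-\sum_{i<j}v_i^2v_j^2\,\Gamma_{ij},\tag{6}$$
where $\Gamma_{ij}=3\,\mathbb E[\Lambda(s_i-s_j)^2]$.

By Lemma 7, $\Pr(\Lambda<1/2)\le\sigma/2$. When $\Lambda\ge1/2$, we have $|s_i-s_j|\ge(\tilde V_i-\tilde V_j)^2/4$. Hence $\Gamma_{ij}\ge\Gamma:=\sigma^5\min_l\lambda_l^4$. By (6), a rotation by $\pi/4$ in the $(i,j)$-plane has defect at least $\Gamma/4$. Thus $S$ is regular with $k=4$ and $\gamma=(\sigma/d)^{O(1+1/\alpha)}\le\Gamma/4$.

In Step 5, always choose the admissible vector with the largest $\langle\hat T_4,v^{\otimes4}\rangle$. Suppose the earlier choices approximate coordinate vectors. An element of $\Phi$ that approximates no $\pm e_l$ is at distance at least $1/8$ from all of them, so $\sum_{i<j}v_i^2v_j^2\ge c$. If it is admissible, (6) shows that it loses to the best remaining coordinate vector by $c\Gamma-Cd\omega>0$. So the true basis is selected, and Theorem 1 applies.

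Under the last assumption, the event $\{S_i=0,\ |S_j'|\ge\sigma,\ |S|\le1\}$ has probability at least $\sigma/2$. So $r_i=0$ is a $\beta$-noise level for some $\beta=(\sigma/d)^{O(1+1/\alpha)}$. ∎

A condition of this kind is necessary, since $V_j=cV_i$ with $c>0$ creates a rotational symmetry. The second statement is exact complete dictionary learning with conditionally Gaussian coefficients. The supports may be dense and arbitrarily dependent, provided that each atom sometimes appears without each other atom.

**Corollary 2 (Independent sources).** *Let the sources be independent and symmetric, and satisfy (5). Suppose all but one are at Kolmogorov distance at least $\Delta$ from every centered Gaussian. For fixed $\alpha$ and $\Delta$, they are recovered in polynomial time.*

*Proof.* Take $\tau=\min(\sigma,\Delta)/(8d)$. The damped sources are independent. By Lemma 7, they are within $\Delta/2$ of the undamped ones in total variation and have variance at least $c\sigma^3\lambda_i^2$. By the method of moments, there is $k=k(\Delta)$ such that all but one have a standardized cumulant of some order $3\le r\le k$ with absolute value at least $c(\Delta)$.

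The damped cumulant tensors $\sum_i\kappa_{r,i}e_i^{\otimes r}$ are equivariant, $C_k$-Lipschitz functions of $T$, since $T_0\ge1/2$. A rotation by $\pi/4$ in the $(i,j)$-plane creates off-diagonal entries of both sizes $2^{-r/2}|\kappa_{r,i}\pm\kappa_{r,j}|$. This gives (R2) with inverse-polynomial $\gamma$.

For selection, apply $vv^\top$ to the first index of a cumulant tensor, do the same for the second index, and subtract. The squared norm of the result is $2\sum_i\kappa_{r,i}^2v_i^2(1-v_i^2)$, which vanishes at coordinate vectors. An element of $\Phi$ that approximates no $\pm e_l$ has two coordinates of absolute value at least $1/(2k)$. For such an element the norm is at least inverse-polynomial for some $r$. Thresholding its empirical value thus selects the true basis, and Theorem 1 applies. ∎

**Corollary 3 (Log-concave sources).** *Let $S'$ be isotropic, log-concave and sign-symmetric, for example uniform on an unconditional convex body. Suppose each pair $(S_i',S_j')$ is at Prokhorov distance at least $\Delta$ from every rotation-invariant law. For fixed $\Delta$, Theorem 2(a) and (b) hold with polynomial sample size and time.*

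*Proof.* Isotropic log-concave laws in the plane form a weakly compact set with uniformly exponential tails. Their moments are continuous and determine the law. By compactness there are $k$ and $c'$, depending only on $\Delta$, such that for each pair some rotation moves a moment of order at most $k$ by $c'$.

Since $\mathbb E|u(S)|^2=d\tau$, Cauchy–Schwarz gives $\lambda_i^2/\tau=1+O(\sqrt{d\tau})$. It also shows that the pair entries of $\tau^{-r/2}T_r$ are within $C_k\sqrt{d\tau}$ of the moments of $S'$, and that the expectation in (R1) is $\tau(1-O(\sqrt{d\tau}))$. Taking $\tau=c(\Delta)/d$ gives regularity with $\gamma=c(\Delta)d^{-k/2}$. ∎

## 6 Conclusion

Sign symmetry can replace both independence and moments in component analysis. It makes the search for components rigid enough for a semidefinite program, and it centers the noise that the mean of medians then removes.

The algorithm is polynomial for each fixed order $k$, and we do not claim that the exponent $k^2$ is optimal. We bounded $k$ independently of $d$ for three families. It remains open whether polynomial time is possible for arbitrarily dependent heavy tails when one assumes only that the pairwise marginals are far from elliptical.
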